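# Quadratic variation of the gradient inclusion and strong convergence of the proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper, lower semicontinuous, convex function on a Hilbert space, and suppose that $f$ has a minimizer. We ask whether strong convergence of the trajectories of $z'(t)\in-\partial f(z(t))$ passes to the proximal point algorithm when its steps $\lambda_k$ are subject only to $t_k=\lambda_1+\dots+\lambda_k\to\infty$. If the trajectories starting near one minimizer have uniformly bounded quadratic variation, we prove that the algorithm converges strongly for all such steps and all starting points. The exponent 2 is best possible. For every step sequence with $\sup t_{k+1}/t_k=\infty$, we construct a convex function on $\ell^2$, with Lipschitz gradient and a unique minimizer, whose trajectories all converge strongly and have $p$-variation at most $B_p\|z(0)\|$ for every $p>2$. Nevertheless, the algorithm fails to converge strongly from an open dense set of starting points. No such example exists when the ratios $t_{k+1}/t_k$ are bounded.

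**Key words.** Proximal point algorithm, nonlinear semigroups, strong convergence, $p$-variation.

**Abbreviated title:** Quadratic variation and the proximal point algorithm.

**AMS subject classifications:** primary 90C25, 47H20; secondary 47J25, 34G25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $f:H\to\mathbb R\cup\{\infty\}$ is a proper, lower semicontinuous, convex function which attains its minimum. We put $D=\overline{\mathrm{dom}(f)}$, and write $\partial f^0(x)$ for the element of least norm in $\partial f(x)$.

Two classical processes minimize $f$. The first is the gradient differential inclusion

$$z'(t)\in-\partial f(z(t)),\qquad z(0)=z\in D. \tag{1.1}$$

Its solutions $z(t)=S(t)z$, which we call *trajectories*, define a semigroup of contractions of $D$; see Brézis [4]. The second is the proximal point algorithm

$$x_k=(I+\lambda_k\partial f)^{-1}x_{k-1},\qquad x_0\in H. \tag{1.2}$$

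We call $\{x_k\}$ a *proximal path*. We always assume that $\lambda_k>0$ and that $t_k=\lambda_1+\dots+\lambda_k\to\infty$, with $t_0=0$.

Güler [7, 8] gives matching estimates for the two processes. For $u\in H$, $n\ge1$ and $t>0$,

$$2t_n\big(f(x_n)-f(u)\big)\le\|u-x_0\|^2-\|u-x_n\|^2-\frac{t_n^2}{\lambda_n^2}\|x_n-x_{n-1}\|^2, \tag{1.3}$$

$$2t\big(f(z(t))-f(u)\big)\le\|u-z(0)\|^2-\|u-z(t)\|^2-t^2\|\partial f^0(z(t))\|^2. \tag{1.4}$$

Both processes converge weakly to minimizers [5, 6]. The papers [7, 8] also contain a pair of sharper bounds, one assuming that the proximal path converges strongly and the other that the trajectory does. The resulting rate $o(1/t)$ for trajectories is now known without that assumption [15]. Our concern is the relation between the two assumptions themselves.

*If every trajectory converges strongly, must every proximal path converge strongly?*

For short steps this belongs to the theory of asymptotic equivalence, which goes back to Passty [12] and is surveyed by Peypouquet and Sorin [13]. Güler [7] used a comparison of this kind, with bounded steps, to carry Baillon's example [1] of a trajectory that does not converge strongly over to (1.2). Further counterexamples for (1.2) come from alternating projections [9, 2, 3]. They use constant steps, and so the inclusion also has a bad trajectory (see Theorem 2.3(ii)). They therefore do not answer the question.

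One might expect long steps to help, since $(I+\lambda\partial f)^{-1}x$ always converges strongly as $\lambda\to\infty$. We show that they can destroy strong convergence, and we determine how much regularity of the trajectories prevents this.

For $1\le p<\infty$, the *$p$-variation* of a path or sequence $g$ in $H$ is

$$\mathrm{var}_p(g)=\sup_{s_0<\dots<s_N}\Big(\sum_{i=1}^N\|g(s_i)-g(s_{i-1})\|^p\Big)^{1/p}.$$

It is subadditive in $g$ and nonincreasing in $p$. If it is finite, then $g$ converges strongly. The case $p=1$ is length, and we call the case $p=2$ *quadratic variation*. Let $V_p(z)$ be the $p$-variation of the whole trajectory starting at $z$.

In Section 2 we test each of (1.3) and (1.4) at the endpoint of the other process. We deduce that if $V_2$ is bounded near a single minimizer, then all proximal paths converge strongly, whatever their steps and starting points. In Sections 3 and 4 we prove the main result: for every step sequence with unbounded ratios $t_{k+1}/t_k$, the answer to the question is negative, even when $V_p$ is bounded on bounded sets for every $p>2$. A finite-dimensional lemma is proved in the Appendix.

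## 2 Comparison estimates

We begin with an estimate that places no restriction on the steps. Adding two evolution inequalities is a familiar device in the error analysis of the backward Euler method [11]. Here it gives a bound involving only the increments of the two processes. We write $\Delta x_k=x_k-x_{k-1}$.

**Theorem 2.1.** *Let $\{x_k\}$ be a proximal path, let $z_0\in D$, and put $z_k=S(t_k)z_0$. Then*

$$\|x_n-z_n\|^2\le\|x_0-z_0\|^2+\sum_{k=1}^n\Big(2\langle\Delta x_k,\Delta z_k\rangle-\|\Delta x_k\|^2-\lambda_k^2\|\partial f^0(z_k)\|^2\Big). \tag{2.1}$$

*Proof.* Applied to a single step, (1.3) and (1.4) read

$$2\lambda_k\big(f(x_k)-f(u)\big)\le\|u-x_{k-1}\|^2-\|u-x_k\|^2-\|\Delta x_k\|^2, \tag{2.2}$$

$$2\lambda_k\big(f(z_k)-f(v)\big)\le\|v-z_{k-1}\|^2-\|v-z_k\|^2-\lambda_k^2\|\partial f^0(z_k)\|^2.$$

Take $u=z_k$ and $v=x_k$, and add. The function values are finite and cancel. Now use the identity

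$$\|z_k-x_{k-1}\|^2+\|x_k-z_{k-1}\|^2=\|x_k-z_k\|^2+\|x_{k-1}-z_{k-1}\|^2+2\langle\Delta x_k,\Delta z_k\rangle$$

and sum over $k$. □

**Corollary 2.2.** *If $x_0=z_0\in D$, then*

$$\|x_n-z_n\|^2\le\sum_{k=1}^n\Big(\|\Delta z_k\|^2-\lambda_k^2\|\partial f^0(z_k)\|^2\Big)\le V_2(x_0)^2.$$

*Proof.* Use $2\langle a,b\rangle-\|a\|^2\le\|b\|^2$ in (2.1). □

The speed of a trajectory is nonincreasing, so $\|\Delta z_k\|\le\lambda_k\|\partial f^0(z_{k-1})\|$ when $x_0\in\mathrm{dom}(\partial f)$. The corollary thus contains the known first-order error bound $\|\partial f^0(x_0)\|\sup_k\lambda_k$; compare [14, 11].

We now turn to strong convergence. Part (ii) below is included to delimit the counterexample. When $U=H$, it can also be deduced from the a posteriori estimates of Nochetto, Savaré and Verdi [11].

**Theorem 2.3.** *Let $U$ be a neighborhood of some minimizer of $f$. Suppose that one of the following conditions holds:*

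*(i) $V_2$ is bounded on $U\cap D$;*

*(ii) $\sup_{k\ge1}t_{k+1}/t_k<\infty$, and every trajectory starting in $U\cap D$ converges strongly.*

*Then, for every $x_0\in H$, the proximal path converges strongly to a minimizer.*

*Proof.* We may assume that the given minimizer is $0$ and that $f(0)=0$. By (2.2), $\|x_k\|^2+\|\Delta x_k\|^2\le\|x_{k-1}\|^2$. Hence

$$\sum_{k>m}\|\Delta x_k\|^2\le\varepsilon_m^2:=\|x_m\|^2-\lim_k\|x_k\|^2,\qquad\varepsilon_m\to0.$$

Fix $\alpha\in(0,1]$ such that $\alpha x_m\in U$ for all $m$. For $m\ge1$ we have $\alpha x_m\in\mathrm{dom}(f)$. Put

$$z(t)=S(t-t_m)(\alpha x_m)\quad(t\ge t_m),\qquad z_k=z(t_k)\quad(k\ge m).$$

In both cases $z_k$ converges strongly. We claim that

$$\sum_{k>m}\|\Delta z_k\|^2\le Q^2,$$

with $Q$ independent of $m$. In case (i) this is immediate. In case (ii), let $R$ bound the ratios. The Cauchy–Schwarz inequality gives

$$\|\Delta z_k\|^2\le\log R\int_{t_{k-1}}^{t_k}t\|z'(t)\|^2dt.$$

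We use the standard relations $\int_s^\infty\|z'\|^2dt=f(z(s))$ and $\int_{t_m}^\infty f(z(t))\,dt\le\|z_m\|^2/2$; see [4, Chapter III] and [8, Appendix]. Together with convexity and (1.3), they give

$$\int_{t_m}^\infty t\|z'(t)\|^2dt=t_mf(z_m)+\int_{t_m}^\infty f(z(t))\,dt\le t_mf(x_m)+\tfrac12\|x_m\|^2\le\tfrac12\|x_0\|^2.$$

This proves the claim.

Theorem 2.1, started at the index $m$, now yields

$$\|x_n-z_n\|^2\le(1-\alpha)^2\|x_m\|^2+2Q\varepsilon_m\qquad(n\ge m).$$

Since $\|z_n\|\le\alpha\|x_m\|$, it follows that

$$\begin{aligned}\|z_n-\alpha x_n\|^2&=\alpha\|z_n-x_n\|^2+(1-\alpha)\|z_n\|^2-\alpha(1-\alpha)\|x_n\|^2\\&\le2\alpha Q\varepsilon_m+\alpha(1-\alpha)\varepsilon_m^2.\end{aligned}$$

The right side tends to zero as $m\to\infty$, and for each $m$ the sequence $z_n$ converges. Therefore $\{x_n\}$ is a Cauchy sequence. Its limit is a minimizer by (1.3) and lower semicontinuity. □

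**Remark 2.4.** Condition (i) unifies two classical criteria for strong convergence (see [13, Section 7]).

Suppose first that $f$ is even. Restarting (1.4) at $s<t$ with $u=-z(t)$ gives the inequality behind Bruck's theorem [6],

$$\|z(s)-z(t)\|^2\le2\|z(s)\|^2-2\|z(t)\|^2.$$

Thus $V_2(z)\le\sqrt2\|z\|$.

Suppose next that the minimizers contain a ball with center $x^*$ and radius $\rho$. Monotonicity gives $\rho\|z'\|\le\langle-z',z-x^*\rangle$, so $V_2(z)\le V_1(z)\le\|z-x^*\|^2/(2\rho)$.

## 3 Loss of strong convergence

In this section we show that neither the exponent in Theorem 2.3(i) nor the step condition in Theorem 2.3(ii) can be relaxed.

**Theorem 3.1.** *Let the steps satisfy $\sup_{k\ge1}t_{k+1}/t_k=\infty$. There is a convex function $f:\ell^2\to\mathbb R$, with 1-Lipschitz gradient and unique minimizer $0$, such that:*

*(i) for every $p>2$ there is a constant $B_p$ with $V_p(z)\le B_p\|z\|$ for all $z$, and in particular every trajectory converges strongly;*

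*(ii) the starting points whose proximal paths, with the given steps, do not converge strongly form an open dense set.*

Theorems 2.3 and 3.1 together give the following classification.

**Corollary 3.2.** *Fix $1\le p<\infty$ and a step sequence with $t_k\to\infty$. The following are equivalent.*

*(a) In every Hilbert space, and for every $f$ such that $V_p$ is bounded near some minimizer, all proximal paths with these steps converge strongly.*

*(b) Either $p\le2$ or $\sup_{k\ge1}t_{k+1}/t_k<\infty$.*

The function in Theorem 3.1 is built from a decreasing sequence of cones. Its trajectories nearly perform the projections onto all the cones in turn, whereas a long proximal step skips a group of them. We thus need cones for which skipping projections destroys strong convergence. They are constructed in Section 4.

**Proposition 3.3.** *There exist a separable Hilbert space $H$, closed convex cones $C_1\supset C_2\supset\cdots$ with intersection $\{0\}$, indices $1\le i_1<i_2<\cdots$, and a unit vector $e_0$ with the following properties. Let $P_i$ denote the projection onto $C_i$.*

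*(i) For every $r>2$ there is a constant $A_r$ such that, for all $z\in C_1$, the sequence $z,\ P_1z,\ P_2P_1z,\dots$ has $r$-variation at most $A_r\|z\|$.*

*(ii) The points $\xi_m=P_{i_m}\cdots P_{i_1}e_0$ satisfy $\|\xi_m\|^2\ge1/2$ for all $m$.*

*Proof of Theorem 3.1.* We first work in the space of Proposition 3.3. Put $C_0=H$, $i_0=k_0=0$ and $\xi_0=e_0$.

*Step 1: the function.* We choose weights $a_i>0$ and indices $2\le k_1<k_2<\cdots$ such that

$$a_1\le\tfrac12,\qquad a_{i+1}\le16^{-i-1}a_i, \tag{3.1}$$

$$2t_{k_m-1}\,a_{i_{m-1}+1}\le100^{-m},\qquad\lambda_{k_m}a_{i_m}\ge100^m. \tag{3.2}$$

Suppose that $k_{m-1}$ and the weights up to $a_{i_{m-1}}$ have been chosen. For a candidate $k_m$, define $a_{i_{m-1}+1}$ by equality in the first condition of (3.2). Define the remaining weights up to $a_{i_m}$ by equality in the second condition of (3.1).

Since $t_k\to\infty$, condition (3.1) holds for all large candidates. Moreover, $\lambda_{k_m}a_{i_m}$ is a fixed positive multiple of $\lambda_{k_m}/t_{k_m-1}$. These ratios are unbounded, so some large candidate satisfies (3.2).

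Define

$$f(x)=\frac12\sum_{i\ge1}a_i\,d(x,C_i)^2,\qquad\text{so that}\qquad\nabla f(x)=\sum_{i\ge1}a_i(x-P_ix).$$

This function is convex and positively homogeneous of degree two, and it vanishes only at $0$. Its gradient is 1-Lipschitz, because each $I-P_i$ is nonexpansive and $\sum a_i\le1$. For $i\ge0$, the nesting of the cones gives

$$f(u)\le a_{i+1},\qquad\|\nabla f(u)\|\le2a_{i+1}\qquad(u\in C_i,\ \|u\|\le1). \tag{3.3}$$

*Step 2: the proximal path from $x_0=e_0$.* Write $J_\lambda=(I+\lambda\nabla f)^{-1}$. This map is nonexpansive, and $\xi=J_\lambda(\xi+\lambda\nabla f(\xi))$. Thus

$$\|x_k-\xi\|\le\|x_{k-1}-\xi\|+\lambda_k\|\nabla f(\xi)\|.$$

Take $\xi=\xi_{m-1}$ and sum over $k_{m-1}<k<k_m$. By (3.2) and (3.3),

$$\|x_{k_m-1}-\xi_{m-1}\|\le\|x_{k_{m-1}}-\xi_{m-1}\|+100^{-m}. \tag{3.4}$$

For the long step, put $\lambda=\lambda_{k_m}$, $i=i_m$, $y=J_\lambda\xi_{m-1}$ and $\beta=d(\xi_{m-1},C_i)\le1$. Inequality (2.2) with $u=\xi_m$, together with (3.3), gives

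$$\lambda a_i\,d(y,C_i)^2+\|y-\xi_{m-1}\|^2+\|y-\xi_m\|^2\le2\lambda a_{i+1}+\beta^2.$$

We have $\beta\le d(y,C_i)+\|y-\xi_{m-1}\|$. By the Cauchy–Schwarz inequality, the first two terms on the left therefore add up to at least $\beta^2\lambda a_i/(1+\lambda a_i)$. Using $\lambda\le t_{k_{m+1}-1}$ and (3.2), we obtain

$$\|y-\xi_m\|^2\le2\lambda a_{i+1}+\frac1{\lambda a_i}\le2\cdot100^{-m}.$$

Combining this with (3.4) shows that

$$\|x_{k_m}-\xi_m\|\le3\sum_{l\ge1}10^{-l}=\tfrac13.$$

Hence $\|x_{k_m}\|\ge1/\sqrt2-1/3>1/3$. As $\|x_k\|$ is nonincreasing, $\|x_k\|>1/3$ for all $k$.

*Step 3: the trajectories.* By homogeneity, it suffices to bound the $p$-variation uniformly over trajectories with $\|z(0)\|\le1$. These stay in the unit ball, and (1.4) with $u=0$ gives

$$d(z(t),C_i)\le(a_it)^{-1/2}. \tag{3.5}$$

Put

$$T_i=(a_ia_{i+1})^{-1/2},\qquad\kappa_i=a_iT_i=\frac1{a_{i+1}T_i}\ge4^{i+1}.$$

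For each $m\ge1$ we treat the parts of the trajectory before and after $T_m$ separately.

Brézis's inequality [8, Corollary 2.4], restarted at $t/2$, states that

$$\|z'(t)\|\le\|\nabla f(u)\|+\frac2t\|u-z(t/2)\|\qquad(u\in H).$$

With $u=P_iz(t/2)$, estimates (3.3) and (3.5) yield

$$\|z'(t)\|\le2a_{i+1}+2^{3/2}a_i^{-1/2}t^{-3/2}.$$

The length of the trajectory on $[1/a_i,1/a_{i+1}]$ is therefore at most $2+2^{5/2}<8$. On $[0,1/a_1]$ it is at most 2, by (3.3). Since $T_m\le1/a_{m+1}$,

$$\int_0^{T_m}\|z'(t)\|\,dt\le10m. \tag{3.6}$$

Next, let $v_m=P_mz(T_m)$ and $v_i=P_iv_{i-1}$ for $i>m$. Define

$$\Gamma(t)=v_i+e^{-a_i(t-T_{i-1})}(v_{i-1}-v_i)\qquad(T_{i-1}\le t<T_i,\ i>m).$$

On this interval $\Gamma(t)\in C_{i-1}$ and $P_i\Gamma(t)=v_i$. It follows that $\|\Gamma'+\nabla f(\Gamma)\|\le2a_{i+1}$. By monotonicity of $\nabla f$, the distance $\|z-\Gamma\|$ grows on the interval by at most $2a_{i+1}T_i=2/\kappa_i$. The jump of $\Gamma$ at $T_i$ has size at most $e^{1-\kappa_i}\le1/\kappa_i$. Using (3.5) at the time $T_m$, we find

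$$\|z(t)-\Gamma(t)\|\le\kappa_m^{-1/2}+3\sum_{i>m}\kappa_i^{-1}\le2^{-m}\qquad(t\ge T_m). \tag{3.7}$$

Fix $2<r<p$. Since $v_m$ is fixed by $P_1,\dots,P_m$, Proposition 3.3(i) bounds the $r$-variation of $\{v_i\}$ by $A_r$. The path $\Gamma$ moves monotonically along the polygon with these vertices. Each of its increments is the sum of a difference of two vertices and at most two pieces of edges. For a given partition, the pieces cut from any one edge do not overlap. Thus $\mathrm{var}_r(\Gamma)\le3A_r$.

Now take any finite increasing sequence of times. Let $n_m$ be the number of corresponding increments of $z$ whose norm exceeds $4\cdot2^{-m}$. By (3.6), at most $10m\,2^m$ of them lie in $[0,T_m]$. At most one straddles $T_m$. By (3.7), each remaining one gives an increment of $\Gamma$ of norm greater than $2^{-m}$. Hence

$$n_m\le10m\,2^m+1+(3A_r2^m)^r\le B\,2^{rm},$$

where $B$ depends only on $r$. All increments have norm at most 2, so the sum of their $p$-th powers is at most

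$$\sum_{m\ge1}n_m(8\cdot2^{-m})^p\le8^pB\sum_{m\ge1}2^{-(p-r)m}<\infty.$$

This proves (i) for $f$.

*Step 4: an open dense set.* Replace $H$ by $\ell^2(H)$, which is isometric to $\ell^2$, and replace $f$ by $\sum_lf(x^l)$. The gradient, the semigroup and the proximal maps act coordinatewise. The gradient is still 1-Lipschitz, and $0$ is still the only minimizer. Minkowski's inequality in $\ell^{p/2}$ gives $V_p(z)^2\le\sum_lV_p(z^l)^2$, so (i) persists.

A proximal path converges strongly exactly when $\lim_k\|x_k\|=0$. This limit is a 1-Lipschitz function of $x_0$, so the set in (ii) is open.

Given any starting point, we can replace a distant coordinate by $\eta e_0$, with $\eta>0$, while changing the point arbitrarily little. By Step 2 and homogeneity, that coordinate of the new path always has norm greater than $\eta/3$. The set in (ii) is therefore dense. □

## 4 Construction of the cones

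Successive projection onto nested convex sets is a discrete form of Moreau's sweeping process [10]. We also use the fact, familiar from the examples of Baillon [1] and Hundal [9], that a vector can be turned gradually with almost no loss of norm. Our task is to arrange that performing additional projections makes the loss much larger.

Recall that, for a closed convex set $K$,

$$\|P_Kz-v\|^2\le\|z-v\|^2-\|z-P_Kz\|^2\qquad(v\in K), \tag{4.1}$$

with equality when $K$ is a cone and $v=0$.

A *chain* is a finite sequence $K_1\supset\dots\supset K_N=\{q\}$ of compact convex sets in a finite-dimensional Euclidean space $E$. Some of the sets, including the last, are *marked*. The *fine orbit* is obtained by projecting onto all the sets in turn. The *coarse orbit* is obtained by projecting onto the marked sets only. Both orbits of a chain start at the origin. The *cost* of an orbit is the sum of the squared lengths of its steps.

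We use the same terms for sequences of cones, with a stated starting point. For cones, the cost equals the decrease of the squared norm, by (4.1).

**Lemma 4.1.** *For every $\varepsilon>0$ there is a chain whose coarse cost is less than $\varepsilon$ times its fine cost.*

The proof is in the Appendix. It gives coarse cost $2n$ and fine cost at least of order $n^{3/2}$.

To pass from chains to cones, let $e$ be a unit vector orthogonal to $E$, and let $\delta>0$. Put

$$K^\delta=\{s(e+\delta\xi):s\ge0,\ \xi\in K\}.$$

This is a closed convex cone whenever $K\subset E$ is compact and convex.

**Lemma 4.2.** *Let $\{v_i\}$ be the fine or the coarse orbit of a chain. The corresponding orbit of $e$ through the cones $K_i^\delta$ is $e+\delta v_i+o(\delta)$ as $\delta\to0$.*

*Proof.* The rescaled set

$$G=(K^\delta-e)/\delta=\{ae+(1+\delta a)\xi:a\ge-1/\delta,\ \xi\in K\}$$

contains $K$. Fix $v\in E$ and write $P_Gv=ae+(1+\delta a)\xi$. Then $|a|\le\|P_Gv-v\|\le d(v,K)$. Consequently

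$$\|P_Gv-v\|\ge\|\xi-v\|-\delta|a|\|\xi\|\ge d(v,K)-O(\delta).$$

Since $P_Kv\in G$, inequality (4.1) gives $\|P_Gv-P_Kv\|^2=O(\delta)$. The lemma follows by induction along the orbit, because projections are nonexpansive. □

Next we join chains together. Take finitely or infinitely many chains $K_{j,1}\supset\dots\supset K_{j,N_j}=\{q_j\}$ in spaces $E_j$, and scales $\delta_j>0$. In the Hilbert sum $\mathbb Re_0\oplus E_1\oplus E_2\oplus\cdots$, define

$$\begin{aligned}e_j&=\frac{e_{j-1}+\delta_jq_j}{(1+\delta_j^2\|q_j\|^2)^{1/2}},\\ C_{j,i}&=\{s(e_{j-1}+\delta_j\xi):s\ge0,\ \xi\in K_{j,i}\}\oplus\bigoplus_{l>j}E_l.\end{aligned} \tag{4.2}$$

The unit vector $e_j$ is orthogonal to $E_l$ for $l>j$. We call $C_{j,1},\dots,C_{j,N_j}$ the $j$-th *block*, and give it the marks of the $j$-th chain.

The last cone of block $j$ is $\mathbb R_+e_j\oplus\bigoplus_{l>j}E_l$, which contains the first cone of block $j+1$. So the cones decrease in lexicographic order. The projections in block $j$ leave the components in $E_l$, $l>j$, unchanged. Both orbits through this block take $e_{j-1}$ to nonnegative multiples of $e_j$.

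We use (4.2) twice. The first application improves Lemma 4.1 by making the fine cost comparable to the squared size of the chain. This is what produces the exponent 2.

**Lemma 4.3.** *For every $\varepsilon>0$ there is a chain, contained in the ball of radius 2 about the origin, whose coarse cost is less than $\varepsilon$ and whose last fine step has length at least $1/2$.*

*Proof.* Assume that $\varepsilon\le1/5$. By Lemmas 4.1 and 4.2, there are a chain and a scale $\delta$ for which the fine and coarse costs $a,b$ of the orbits of $e$ satisfy $b<\varepsilon a/3$. Here $0<a\le1$.

Join $M=\lceil2/a\rceil$ copies by (4.2), so that $2\le Ma\le3$. By homogeneity, the fine and coarse orbits of $e_0$ end at $\sigma e_M$ and $\tau e_M$ respectively, where

$$\sigma^2=(1-a)^M\le\exp(-2),\qquad\tau^2=(1-b)^M\ge1-Mb>1-\varepsilon.$$

Intersect all the cones with the closed unit ball, which changes neither orbit. Then append the marked set $\{\tau e_M\}$. The coarse cost is $1-\tau^2<\varepsilon$. The last fine step has length

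$$\tau-\sigma\ge\sqrt{4/5}-\exp(-1)>\tfrac12.$$

Finally, translate by $-e_0$. □

*Proof of Proposition 3.3.* For each $m\ge1$, take a chain from Lemma 4.3 with $\varepsilon=2^{-m-1}$, and let $N$ be its number of sets. By Lemma 4.2, we can choose $\delta\in(0,1)$ so that:

- $\delta^{-2}$ is an integer and $N\delta^{1/m}\le2^{-m}$;
- the coarse orbit of $e$ through the cones $K_i^\delta$ has cost at most $2^{-m-1}\delta^2$;
- the last step of the fine orbit of $e$ has length at least $\delta/3$.

List $\delta^{-2}$ copies of this chain, each with scale $\delta$. Do this for $m=1,2,\dots$ in turn, and apply (4.2) to the whole list. Enumerate the resulting cones as $C_1,C_2,\dots$, and let $i_1<i_2<\cdots$ be the marked indices.

The $m$-th group of copies contributes $N\delta^{r-2}$ to $\sum_jN_j\delta_j^r$. Therefore

$$\sum_j\delta_j^2=\infty,\qquad\sum_jN_j\delta_j^r<\infty\quad(r>2). \tag{4.3}$$

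The total coarse cost from $e_0$ is at most $\sum_m2^{-m-1}=1/2$. This proves (ii).

Now let $z\in C_1$. Write $z=s_0e_0+\sum_jw_j$, with $s_0\ge0$ and $w_j\in E_j$. After block $j$, the fine orbit of $z$ is at a point

$$Z_j=s_je_j+\sum_{l>j}w_l,\qquad s_j\ge0,$$

and we put $Z_0=z$. Let $c_j$ be the cost of this orbit within block $j$, and let $\mu_j=c_j+\|w_j\|^2$. Since $c_j=\|Z_{j-1}\|^2-\|Z_j\|^2=s_{j-1}^2+\|w_j\|^2-s_j^2$, we have

$$|s_j^2-s_{j-1}^2|\le\mu_j,\qquad\sum_j\mu_j\le2\|z\|^2. \tag{4.4}$$

The last step vector in block $j$ is a nonexpansive function of the point entering the block. Comparing $Z_{j-1}$ with $Z_{j-1}-w_j$, we get $\sqrt{c_j}\ge s_{j-1}\delta_j/3-\|w_j\|$. Hence

$$s_{j-1}^2\delta_j^2\le18\mu_j. \tag{4.5}$$

By (4.3)–(4.5), $\liminf s_j=0$, and so $\liminf\|Z_j\|=0$. A point of $\bigcap_iC_i$ has a constant orbit. Thus $\bigcap_iC_i=\{0\}$.

We next bound the quadratic variation of $\{Z_j\}$. For $j<k$, put

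$$\mu=\sum_{j<l\le k}\mu_l,\qquad s=\min_{j\le l\le k}s_l.$$

By (4.4), both $s_j-s$ and $s_k-s$ are at most $\sqrt\mu$. Since $\|q_l\|\le2$,

$$\|e_j-e_k\|^2=2-2\prod_{j<l\le k}(1+\delta_l^2\|q_l\|^2)^{-1/2}\le4\sum_{j<l\le k}\delta_l^2.$$

So (4.5) gives $s^2\|e_j-e_k\|^2\le72\mu$. Consequently

$$\|Z_j-Z_k\|\le(s_j-s)+(s_k-s)+s\|e_j-e_k\|+\Big\|\sum_{j<l\le k}w_l\Big\|\le12\sqrt\mu.$$

It follows from (4.4) that $\mathrm{var}_2(\{Z_j\})\le12\sqrt2\,\|z\|$.

It remains to treat the points inside the blocks. A point produced in block $j$ has the form

$$v=\theta(e_{j-1}+\delta_j\xi)+\sum_{l>j}w_l,\qquad0\le\theta\le\|z\|,\quad\|\xi\|\le2.$$

Replacing $\xi$ by $q_j$ gives a point $g$ which belongs to every cone of the block and satisfies $\|v-g\|\le4\delta_j\|z\|$. The remaining projections of the block do not increase the distance to $g$. Hence $\|v-Z_j\|\le8\delta_j\|z\|$.

The fine orbit is thus the sum of the sequence $\{Z_j\}$, with its terms repeated, and a remainder whose $N_j$ terms in block $j$ have norm at most $8\delta_j\|z\|$. The $r$-variation of a sequence is at most twice its $\ell^r$ norm. So the $r$-variation of the orbit is at most

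$$\Big(12\sqrt2+16\big(\textstyle\sum_jN_j\delta_j^r\big)^{1/r}\Big)\|z\|.$$

By (4.3), this proves (i). □

## 5 Discussion

Theorem 3.1 applies to $\lambda_k=k!$. It also applies to steps that equal 1 except on a sufficiently sparse infinite set of indices, where $\lambda_k=k^2$. For the resulting function, the algorithm with unit steps converges strongly from every point, by Theorem 2.3(ii). Lengthening this sparse set of steps destroys strong convergence from a generic point. The function depends on the step sequence.

Corollary 3.2 concerns guarantees that hold for a whole class of functions. We do not claim that bounded quadratic variation is necessary for an individual $f$. Our proof of Theorem 2.3(i) also uses a uniform bound near a minimizer. We do not know whether it is enough for each trajectory to have finite quadratic variation, or even finite length, without such a bound.

## 6 Appendix

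We prove Lemma 4.1. We first define two sequences that drift apart. We then realize one as a coarse orbit and approximate the other by a fine orbit.

Fix $n$, and take orthonormal vectors $u,b_1,b_2,\dots$ and $c_1,\dots,c_n$. Only finitely many of them will be used. For $0\le k\le n$, put $\gamma_k=\sqrt{1+k/2}$ and

$$x_k=ku+b_1+\dots+b_k,\qquad w_k=\sum_{m\ge1}(\gamma_k-m)_+\,b_{k+m},\qquad y_k=x_k-w_k.$$

Then $x_0=y_0=0$. Also $\|w_k\|^2=\psi(\gamma_k)$, where $\psi(\gamma)=\sum_{m\ge1}(\gamma-m)_+^2$. Comparison with integrals gives

$$\psi'(\gamma)\le\gamma^2,\qquad\psi(\gamma)\ge(\gamma-1)^3/3\qquad(\gamma\ge1). \tag{6.1}$$

Let $L_k$ be the convex hull of $\{x_i,y_i:k\le i\le n\}$. We claim that, for $1\le k\le n$ and $v\in L_k$,

$$\langle x_k-x_{k-1},v-x_k\rangle\ge0,\qquad\|v-y_k\|\le\|v-y_{k-1}\|. \tag{6.2}$$

Each inequality defines a half-space, so it suffices to take $v=x_i$ or $v=y_i$ with $i\ge k$. For either choice, the inner product in (6.2) equals $l:=i-k\ge0$.

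For the second inequality, note that

$$\|x_i-y_k\|^2=l^2+l+2\sum_{m=1}^l(\gamma_k-m)_++\psi(\gamma_k).$$

The same formula, with $l+1$ and $\gamma_{k-1}$, gives $\|x_i-y_{k-1}\|^2$. Put $\eta=\gamma_k-\gamma_{k-1}$. Then $\eta\le1/(4\gamma_{k-1})$ and $\gamma_k^2\le\frac32\gamma_{k-1}^2$. At most $\gamma_k$ of the numbers $(\gamma_k-m)_+$ are nonzero. Hence, by (6.1),

$$\begin{aligned}\|x_i-y_{k-1}\|^2-\|x_i-y_k\|^2&\ge2(l+1)+2(\gamma_{k-1}-l-1)_+-2\gamma_k\eta-\gamma_k^2\eta\\&\ge2\gamma_{k-1}-3\gamma_k^2\eta\ \ge\ \tfrac78\gamma_{k-1}>0.\end{aligned}$$

This settles the case $v=x_i$. For $j\le i$ we have

$$\|y_i-y_j\|^2=\|x_i-y_j\|^2-2\langle w_j,w_i\rangle+\|w_i\|^2.$$

The coordinates of $w_i$ are nonnegative, and on its support those of $w_k$ are at least those of $w_{k-1}$. Thus $\langle w_k,w_i\rangle\ge\langle w_{k-1},w_i\rangle$. The case $v=y_i$ follows, and (6.2) is proved.

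We now join $y_{k-1}$ to $y_k$ by a semicircle through a new dimension. These two points have different $u$-components, so they are distinct. Let $o_k$ be their midpoint, and write $y_k-y_{k-1}=2\rho_kg_k$ with $\rho_k>0$ and $\|g_k\|=1$. For $0\le\theta\le\pi$, define

$$\sigma_k(\theta)=o_k-\rho_k\cos\theta\,g_k+\rho_k\sin\theta\,c_k,\qquad M_k(\theta)=\mathrm{conv}\big(L_k\cup\sigma_k([\theta,\pi])\big).$$

These compact sets decrease in $\theta$. They satisfy $M_k(\pi)=L_k$ and $M_k(0)\subset L_{k-1}+[0,\rho_k]c_k$.

The set $M_k(\theta)$ lies in the half-space

$$\{v:\langle\sin\theta\,g_k+\cos\theta\,c_k,\ v-o_k\rangle\ge0\}.$$

For $v\in L_k$ this follows from (6.2). For $v=\sigma_k(\theta')$, the inner product equals $\rho_k\sin(\theta'-\theta)$. The same formula shows that, for $0<h\le\theta$, the distance from $\sigma_k(\theta-h)$ to $M_k(\theta)$ is at least $\rho_k\sin h$. By (4.1),

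$$\begin{aligned}\|P_{M_k(\theta)}\sigma_k(\theta-h)-\sigma_k(\theta)\|^2&\le2\rho_k^2(1-\cos h)-\rho_k^2\sin^2h\\&=\rho_k^2(1-\cos h)^2\le(\rho_kh^2/2)^2.\end{aligned} \tag{6.3}$$

Let $h=\pi/\nu$ for a positive integer $\nu$, and let $R_k=\sum_{i>k}[0,\rho_i]c_i$, with $R_n=\{0\}$. Our chain consists of the sets

$$M_k(jh)+R_k\qquad(1\le k\le n,\ 1\le j\le\nu),$$

in lexicographic order of $(k,j)$, followed by $\{x_n\}$. The inclusions above show that these sets are nested. We mark the last set and those with $j=\nu$, namely the sets $L_k+R_k$. The box $R_k$ contains $0$ and is orthogonal to $M_k(jh)$ and to all earlier orbit points, so it does not affect the projections.

By the first inequality in (6.2), the coarse orbit is $x_0,x_1,\dots,x_n,x_n$. Its cost is $2n$.

By (6.3) and nonexpansiveness, the fine orbit is within $\pi^2\sum_k\rho_k/(2\nu)$ of $y_n$ just before its last step. Choose $\nu$ so that this number is at most 1. The last fine step then has length at least $\|w_n\|-1$. By (6.1),

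$$\|w_n\|^2\ge\tfrac13\big(\sqrt{1+n/2}-1\big)^3.$$

Thus the ratio of the coarse cost to the fine cost is $O(n^{-1/2})$, and Lemma 4.1 follows. □
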